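\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}[lem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OR}{\mathrm{OR}}

\begin{document}

\title{The optimal gap between $L^1$ and $L^2$ norms of biased Rademacher sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ random variables with mean zero and variance one that take two values, with probabilities $p\le 1/2$ and $1-p$. We prove that for real coefficients
\[
\E\Big|\sum_{j=1}^n a_j\xi_j\Big|\le 2\sqrt{Np}\,(1-p)^{N-1/2}\Big(\sum_{j=1}^n a_j^2\Big)^{1/2},
\qquad N=\min\Big\{n,\Big\lfloor\frac1{2p-p^2}\Big\rfloor\Big\}.
\]
The constant is optimal for every $p$ and $n$, and we find all cases of equality. This determines how far an estimate of Ivanisvili and Stone can be improved. We give two applications: one to the level-one Fourier weight of large sets, and one to the limits of their approach to the $L^1$ Poincar\'e inequality.
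\end{abstract}

\maketitle

\section{Introduction}

\subsection{The largest first moment}

Fix $p\in(0,1)$ and put $q=1-p$. Let $B_1,B_2,\dots$ be independent, equal to $1$ with probability $p$ and to $0$ otherwise, and let $\xi_j=(B_j-p)/\sqrt{pq}$. Define
\[
R(p)=\sup_{n\ge1}\ \sup_{a_1^2+\dots+a_n^2=1}\E\Big|\sum_{j=1}^n a_j\xi_j\Big|.
\]
Clearly $R(p)=R(1-p)\le1$ and $R(1/2)=1$. Ivanisvili, Li, van Handel and Volberg \cite{ILHV} showed that $R(p)<1$ near $p=3/4$. Ivanisvili and Stone \cite{IS}, improving an estimate of van Handel reported there, proved
\begin{equation}\label{IS}
R(p)\le 1-\frac{\min\{4p^3q^3,\ (q-p)^4pq\}}{45-3p^3q^3}.
\end{equation}
Their Remark 1.3 records Stone's solution of the problem for coefficients in $\{0,1\}$, and works out what would follow if such coefficients were optimal. We show that they are, at every bias. For $p\le1/2$ put
\[
W_N=Npq^{2N-1},\qquad N(p)=\Big\lfloor\frac1{1-q^2}\Big\rfloor,\qquad W_*=\max_{N\ge1}W_N=W_{N(p)}.
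\]

\begin{theorem}\label{main}
Let $0<p\le1/2$, $n\ge1$ and $N=\min\{n,N(p)\}$. If $a_j\in\mathbb R$ and $a_1^2+\dots+a_n^2=1$, then
\[
\E\Big|\sum_{j=1}^n a_j\xi_j\Big|\le 2\sqrt{W_N}=2\sqrt{Np}\,q^{N-1/2}.
\]
Equality holds if and only if the nonzero coefficients are all equal and their number $M$ satisfies $W_M=W_N$. In particular $R(p)=2\sqrt{W_*}$.
\end{theorem}

\begin{rem}
For $p=1/4$ the bound \eqref{IS} is $0.9997\ldots$, whereas $R(1/4)=\sqrt{27/32}=0.918\ldots$. As $p\to0$ the bound \eqref{IS} tends to $1$, whereas $R(p)\to\sqrt{2/e}=0.857\ldots$. (The exponent $N-1/2$ is printed as $N-1$ in \cite[Remark 1.3]{IS}. The case $N=1$ shows that this is a misprint.)
\end{rem}

We prove the theorem in a dual form. For a function $f$ of $B_1,\dots,B_n$, let $\partial_jf=f|_{B_j=1}-f|_{B_j=0}$, and let
\[
W(f)=\sum_j(\E f\xi_j)^2=pq\sum_j(\E\partial_jf)^2
\]
be its level-one Fourier weight. The function $\OR_S=\max_{j\in S}B_j$ has $W(\OR_S)=W_{|S|}$.

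\begin{theorem}\label{dual}
Let $0<p\le1/2$. Every $f:\{0,1\}^n\to\{0,1\}$ satisfies $W(f)\le W_*$. Equality holds if and only if $f$ or $1-f$ is $\OR_S$ with $W_{|S|}=W_*$.
\end{theorem}

\begin{rem}
A maximizer of $W$ is the indicator of $\{X>0\}$, where $X$ is its own linear part; this observation is standard. We then expand $|X|$ in the Fourier--Walsh basis, as Lata\l a and Oleszkiewicz \cite{LO} did for the lower Khinchin constant. Maximality lets us estimate the first three levels one coordinate at a time. This excludes coefficients of intermediate size, and conditioning on the large ones gives the exact constant. The numerical part of the proof consists of elementary inequalities in one or two variables and one small table.
\end{rem}

\subsection{An application to large sets}

One can also ask for the largest level-one weight of a set of given measure; see \cite{FH} for the uniform cube. For large sets, subcubes are optimal.

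\begin{corollary}\label{large}
Let $0<p\le1/2$, and let $1\le M\le N(p)$ be an integer. If $f:\{0,1\}^n\to\{0,1\}$ and $\Prob(f=0)\ge q^M$, then $W(f)\le W_M$. The OR of $M$ variables gives equality.
\end{corollary}

\subsection{An application to the $L^1$ Poincar\'e inequality}

The semigroup identity of \cite{IHV} gives, as in \cite[Section 2.4]{IS},
\[
\E|f-\E f|\le C_*\,\E|\nabla f|\quad\text{on }\{-1,1\}^n,\qquad C_*=\int_0^{1/2}\frac{R(p)}{\sqrt{pq}}\,dp.
\]
The estimate \eqref{IS} yields $C_*\le\pi/2-0.00013$.

\begin{corollary}\label{poinc}
We have
\[
C_*=\sqrt2-1+\sum_{N\ge2}\frac2{\sqrt N}\Big[\Big(\frac N{N+1}\Big)^{N/2}-\Big(\frac{N-1}N\Big)^{N/2}\Big]\approx\frac\pi2-0.149.
\]
\end{corollary}

This is the value obtained conditionally in \cite{IS}, and it is the exact limit of that method. It is not the best Poincar\'e constant. Han and Wang \cite{HW} recently proved that the best constant is $\sqrt{\pi/2}$, by keeping the coefficients fixed during the integration in $p$. Their argument bypasses $R(p)$.

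\section{Proofs}

Sections \ref{s1}--\ref{s5} prove Theorem \ref{dual}. Fix $n$ and $p\le1/2$, and put $r=p/q$ and $d=q-p$. Let $f$ maximize $W(f)$ among all $\{0,1\}$-valued functions on $\{0,1\}^n$. We assume that
\[
W:=W(f)\ge W_*,\qquad\text{and neither $f$ nor $1-f$ is of the form }\OR_S.
\]
It suffices to reach a contradiction.

\subsection{Consequences of maximality}\label{s1}

Put $a_j=\E\partial_jf$ and $X=\sum_ja_j(B_j-p)$. This is the orthogonal projection of $f$ onto the span of the $\xi_j$. Replacing $f$ by $1-f$ replaces $X$ by $-X$.

Suppose $f$ is constant on an event $\mathcal E$. Changing its value there cannot increase $W$, so
\begin{equation}\label{flip}
2\,\E\big[(2f-1)X;\mathcal E\big]\ge W(1_{\mathcal E}).
\end{equation}
Taking $\mathcal E$ to be a point shows that $X$ never vanishes and $f=1_{\{X>0\}}$. Hence $(2f-1)X=|X|$ and
\[
\E|X|=2W,\qquad \E X^2=W\le1/4.
\]
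We ignore indices with $a_j=0$. Let
\[
\mu_j=pqa_j^2/W,\qquad \sigma_j=\operatorname{sgn}a_j,\qquad\gamma=\Prob(X<0)-\Prob(X>0),
\]
so that $\sum_j\mu_j=1$.

Suppose $a_j=y>0$. Write $X=yB_j-U$, where $U=U_j$ does not depend on $B_j$. The event $\mathcal P_j=\{0<U<y\}$ is $\{\partial_jf=1\}$, so $\Prob(\mathcal P_j)=y$. Let $\E'$ denote expectation conditional on $\mathcal P_j$, and let $u_j$ and $V_j$ be the conditional mean and variance of $U$. Define
\begin{gather*}
\psi_j=\frac{\partial_j|X|}y=1-\frac{2\min(U_+,y)}y,\qquad L_j=\E\psi_j,\\
\omega_j=\E'U(y-U)=u_j(y-u_j)-V_j\le y^2/4-V_j,\\
\ell_j=dy-\frac1W\,\E'\big[U(y-U)\big(U+(1-3p)y\big)\big].
\end{gather*}
If $a_j<0$, put $y=|a_j|$ and define all these quantities using $-X$ in place of $X$.

\begin{lem}\label{one}
Let $y=|a_j|$.
\begin{enumerate}
\item We have $yu_j\le W/q$. For every $A\ge y$,
\[
L_j\ge1-A+qy-\frac{2W/q-py^2}A.
\]
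In particular $L_j\ge1-2W/(qy)$.
\item We have $2qy\le1+\sigma_j\gamma$ and $L_j\ge(1-3p)y-\sigma_j\gamma$.
\item We have $a_i-a_j\le1$ for all $i$.
\item If $0<a_i=t<y=a_j$, then $4V_j\ge(p^2+q^2)^2\,t(y-t)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1) and (2) we may assume $a_j>0$. Put $\epsilon=\Prob(U>y)$ and $\theta=u_j+\epsilon$, so that $L_j=1-2\theta$. Apply \eqref{flip} to $\{B_j=1,U>y\}$ and to $\{B_j=1\}\cap\mathcal P_j$, keeping only the $j$-th term of $W(1_{\mathcal E})$. This gives
\[
\E(U-y)_+\ge q\epsilon^2/2,\qquad u_j\le(1+p)y/2.
\]
Since $W=\E X_-=qy\theta+\E(U-y)_+$, we get $W/q\ge y\theta+\epsilon^2/2\ge yu_j$. With $s=A-y\ge0$,
\[
W/q\ge y\theta+s\epsilon-s^2/2\ge A\theta-s(1+p)y/2-s^2/2,
\]
which rearranges to (1). Part (2) follows from $\Prob(X<0)=qy+\epsilon$ and the resulting identity $L_j=2(qy-u_j)-\gamma$. Part (3) follows from $pq(a_i-a_j)=\E f(B_i-B_j)\le pq$.

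For (4), put $\kappa=p^2+q^2$, and let $T$ be the value of $-X$ at $B_i=B_j=0$. Let $n_1,n_2,n_3$ be the probabilities that $T$ lies in $(0,t)$, $(t,y)$, $(y,y+t)$. From $\Prob(\mathcal P_i)=t$ and $\Prob(\mathcal P_j)=y$ we get
\[
qn_1+pn_3=t,\qquad n_2=y-t.
\]
On $\mathcal E=\{B_i=1,\,B_j=0,\,0<T<t\}$ we have $|X|=t-T$, and $W(1_{\mathcal E})\ge pq\kappa n_1^2$. By \eqref{flip}, the mean of $T$ given $0<T<t$ is at most $t-\kappa n_1/2$. In the same way, its mean given $t<T<y$ is at least $t+\kappa n_2/2$. Since $U_j=T$ when $B_i=0$,
\[
\E\big[(U_j-u_j)^21_{\mathcal P_j}\mid B_i=0\big]\ge\frac{n_1n_2}{n_1+n_2}\Big(\frac{\kappa(n_1+n_2)}2\Big)^2=\frac{\kappa^2}4n_1n_2(n_1+n_2).
\]
When $B_i=1$ we have $U_j=T-t$. The events with $B_i=0$, $B_j=1$ and $T$ in $(t,y)$ or $(y,y+t)$ then give the same bound with $n_3$ in place of $n_1$. Averaging over $B_i$ and using convexity, we obtain $yV_j\ge\frac{\kappa^2}4tn_2(t+n_2)$, which is (4).
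\end{proof}

\subsection{The first three levels of $|X|$}

Define
\begin{gather*}
\Gamma_j(v)=L_j^2+\sup_{k\ge0}\big\{4k(W-\omega_j)-k^2(W+v-2pqa_j^2)\big\},\\
g_j=\Gamma_j(W)+4W-1.
\end{gather*}
Below, a ``choice of $k$'' always refers to this supremum.

\begin{lem}\label{bessel}
For a set $S$ of indices, let $h=\E(|X|\mid B_j,\ j\in S)$ and $v=pq\sum_{j\notin S}a_j^2$. Then
\begin{equation}\label{B1}
W\ge\E h^2+pq\sum_{j\notin S}a_j^2\,\Gamma_j(v).
\end{equation}
Moreover, for every $\lambda\ge0$,
\begin{equation}\label{B2}
\sum_j\mu_j\Big(g_j+\lambda\sigma_j\ell_j-\frac38\lambda^2\Big)\le0.
\end{equation}
\end{lem}

\begin{proof}
Put $x_j=a_j(B_j-p)$ and $X_j=X-x_j$. Suppose $a_j=y>0$, so that $X_j=py-U$. Outside $\mathcal P_j$, the averages of $|X|$ and $X|X|$ over $B_j$ are $\psi_jX_j$ and $\psi_j(X_j^2+pqy^2)$. On $\mathcal P_j$ the averages are $qU+p(y-U)$ and $p(y-U)^2-qU^2$, while $\psi_j=1-2U/y$. Subtracting, and using $\Prob(\mathcal P_j)=y$, we get
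\begin{align}
\E\psi_jX_j&=2(W-\omega_j),\label{id1}\\
\E\psi_j(X_j^2+pqy^2)&=\E X|X|+2\,\E'\big[U(y-U)(U-py)\big].\label{id2}
\end{align}

Expand in the orthonormal basis $\prod_{i\in T}\xi_i$. For $T\ni j$, the coefficient of $|X|$ at $T$ is $\sqrt{pq}\,|a_j|$ times the coefficient of $\psi_j$ at $T\setminus\{j\}$. Let $s_j$ and $s_j'$ be the sums of $(\E\psi_j\xi_i)^2$ over $i\in S$ and over $i\notin S$. The squared coefficients of $|X|$ at sets $T\subset S$ add up to $\E h^2$. Those at sets $T\not\subset S$ with $|T|\le2$ add up to
\[
pq\sum_{j\notin S}a_j^2\,(L_j^2+s_j+s_j'/2).
\]
For $j\notin S$, \eqref{id1} and Cauchy--Schwarz give
\[
4(W-\omega_j)^2\le(s_j+s_j'/2)\big(W-v+2(v-pqa_j^2)\big).
\]
Thus $L_j^2+s_j+s_j'/2\ge\Gamma_j(v)$, and \eqref{B1} follows from $\E|X|^2=W$.

For \eqref{B2} take $S=\emptyset$, so that $h=2W$, and add the third level. Since $x_j^2=pqa_j^2+da_jx_j$,
\[
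Q:=\sum_{i,j,k\text{ distinct}}x_ix_jx_k=\sum_jx_j\big(X_j^2+pqa_j^2-W-da_jX_j\big).
\]
By \eqref{id1} and \eqref{id2}, applied to $X$ or to $-X$, the $j$-th summand contributes
\[
W\mu_j\big(\E X|X|-\sigma_jW(L_j+2\ell_j)\big)
\]
to $\E|X|Q$. Also $\E X|X|=W\sum_j\mu_j\sigma_jL_j$. Hence $\E|X|Q=-2W^2\bar\ell$, where $\bar\ell=\sum_j\mu_j\sigma_j\ell_j$. Since $\E Q^2\le6W^3$, the weight of $|X|$ on the third level is at least $\frac23W\bar\ell^{\,2}\ge W(\lambda\bar\ell-\frac38\lambda^2)$.
\end{proof}

\subsection{There are few large coefficients}

For a set $S$ of $N\ge1$ indices with $a_j>0$, we use the notation
\begin{gather*}
\Lambda=Np,\quad\rho=Nr,\quad\alpha=q^N,\quad a_*=q^{N-1},\quad K=\sum_{j\in S}B_j,\quad O=\{K=0\},\\
m=p\sum_{j\in S}a_j,\qquad Y=\sum_{j\in S}a_jB_j-m.
\end{gather*}
Then $W_N=\rho\alpha^2$ and
\begin{equation}\label{square}
\E Y^2\ge m^2/\rho,\qquad 2\alpha m-\E Y^2=W_N-pq\sum_{j\in S}(a_*-a_j)^2.
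\end{equation}
If $\Lambda<1$, then $qm=\E f(K-\Lambda)\le\E(K-\Lambda)_+=\Lambda\alpha$. Equality would force $f=\OR_S$, so
\begin{equation}\label{mbound}
m<\rho\alpha\qquad\text{if }\Lambda<1.
\end{equation}

\begin{lem}\label{few}
Fewer than $\max\{2,\lceil1/(2r)\rceil\}$ of the $a_j$ are at least $1/2$.
\end{lem}

\begin{proof}
Otherwise let $S$ consist of exactly that many such indices, so that $\rho\ge1/2$. If $N\ge3$, then $(N-1)r<1/2$, whence $p<1/5$ and $\Lambda<(1+p)/2<3/5$. So either $\Lambda\le3/5$ and $q\ge0.7$, or $N=2$ and $p>0.3$.

Put $Z=X-Y$. For fixed values of the coordinates outside $S$, the event $\{X<0\}$ is a set $H\subset\{0,1\}^S$ that is empty or contains $O$. We have $W=-2\E[X;X<0]-\E Y^2-\E Z^2$ and $\E Z=0$. For any constant $z$ we also have $-2Z(\Prob(H)-z)-Z^2\le(\Prob(H)-z)^2$. Therefore
\begin{equation}\label{Phi}
W\le\E\,\Phi(H),\qquad\Phi(H):=(\Prob(H)-z)^2-2\E[Y;H]-\E Y^2,
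\end{equation}
where the outer expectation is over the coordinates outside $S$.

\emph{Case 1: $\Lambda\le3/5$ and $m\le\alpha/2$.} Take $z=m+\alpha/2$. Off $O$ we have $Y\ge1/2-m$. So for $H\supset O$ and $\beta=\Prob(H)$,
\[
\Phi(H)\le z^2-(\beta-\alpha)(1-\beta)-\E Y^2.
\]
Also $\Phi(\emptyset)=z^2-\E Y^2$. Thus $W\le z^2-m^2/\rho$. Since $\rho\ge1/2\ge m/\alpha$,
\[
\rho\alpha^2+m^2/\rho\ge\alpha^2/2+2m^2\ge z^2,
\]
with equality throughout only if $\rho=1/2$ and $m=\alpha/2$. This is excluded by \eqref{mbound}, so $W<W_N$.

In the other cases we use an estimate for sets $H$ consisting of $O$ and the points with $K=1$ whose nonzero coordinate lies in a given $T\subset S$. Put $x=|T|p$ and $a_j=a_*(1-\zeta_j)$. By \eqref{square},
\begin{multline*}
\Phi(H)=W_N+(\alpha-z+a_*x)^2\\
+a_*^2\Big[-2x(1-\Lambda)+p\sum_{j\in T}\big(2(1-x)\zeta_j-q\zeta_j^2\big)-p\sum_{j\in S\setminus T}\big(2x\zeta_j+q\zeta_j^2\big)\Big].
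\end{multline*}
From $a_j\ge1/2$ and $1/a_*\ge1+(N-1)r$ we get $\zeta_j\le\zeta:=(1-\Lambda)/(2q)$. Each term of the first sum increases when $\zeta_j$ is replaced by $\zeta$. Each term of the second sum is at least $-x^2/q$. So $x^2$ plus the square bracket is at most
\[
x\Big(\Delta+\frac{(\Lambda-x)(p-\Lambda+x)}q\Big),\qquad\Delta:=\frac{3(1-\Lambda)^2}{4q}+3\Lambda-2.
\]
Since $\Lambda-x\in\{0,p,2p,\dots\}$, we conclude that
\begin{equation}\label{single}
\Phi(H)\le W_N+(\alpha-z)^2+2(\alpha-z)a_*x+a_*^2x\Delta.
\end{equation}
Note also that deleting from $H$ a point at which $Y\ge1-z$ does not decrease $\Phi(H)$, and increases it if $Y>1-z$.

\emph{Case 2: $\Lambda\le3/5$ and $m>\alpha/2$.} Take $z=\alpha$. Then $\Phi(\emptyset)<\Phi(O)\le W_N$. If $K\ge2$, then $Y\ge1-m>1-\alpha$, by \eqref{mbound} and $\rho<1$. Moreover $\Delta<0$, because $q\ge0.7$ and $\Delta$ is convex in $\Lambda\in[0,3/5]$ and negative at both ends. Hence $\Phi(H)<W_N$ unless $H=O$. Since $f\ne\OR_S$, \eqref{Phi} gives $W<W_N$.

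\emph{Case 3: $N=2$ and $p>0.3$.} Take $z=1/2$, and put $s=1/2-q^2\in(0,1/4]$. Then $\Phi(\emptyset)\le1/4-pq/2<W_1$. If $K=2$, then $Y\ge q\ge1-z$. Since $q\Delta=2s-(1/2-p)^2$, the right side of \eqref{single} is at most $W_2+s^2<W_2+2pqs=W_1$. Thus $W<W_1$.

Each case contradicts $W\ge W_*$.
\end{proof}

\subsection{Proof of Theorem \ref{dual} for $p\ge1/5$}

Here $W\ge\max\{pq,2pq^3\}$. Comparing these two terms at $p=0.293$ shows that $W\ge0.2048$, and that $W\ge0.207$ if $p\ge1/4$.

We may assume that $a:=a_1=\max_j|a_j|$. By Lemma \ref{few} and Lemma \ref{one}(3), $|a_j|\le1/2$ for $j\ge2$. If also $a\le1/2$, the choice $k=1$ gives $g_j\ge6W-1-(1-2pq)/4>0$ for all $j$, contrary to \eqref{B2}. So $a>1/2$.

Take $S=\{1\}$. Then $v=W-pqa^2>0$, since $f\ne B_1$. For $j\ge2$, the choice $k=1$ gives
\[
\Gamma_j(v)\ge\Gamma:=2W+pq(a^2+1/2)-1/4\ge0.2796.
\]
The variable $h$ has mean $2W$ and is at least $qa$ when $B_1=1$. So \eqref{B1} yields
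\begin{equation}\label{top}
W(1-4W)\ge r(qa-2W)_+^2+v\Gamma.
\end{equation}
In particular $W<1/4$ and $p<1/2$.

Suppose $qa\le2W$. Then $v\ge W(1-4rW)$, so $\Gamma\le(1-4W)/(1-4rW)$. This ratio decreases in $W$. For $p\le0.3$ it is less than $0.279$, since $W\ge0.2048$ and $r\le3/7$. For $p\ge0.3$ it is at most $(1-2p)/(1+2p)\le1/4$, since $W\ge pq$. Both bounds contradict $\Gamma\ge0.2796$.

So $qa>2W$, and \eqref{top} becomes
\begin{equation}\label{top2}
(1-\Gamma)v\ge\frac{4W}q(W-pqa).
\end{equation}

If $p\le1/4$, minimizing over $a$ gives
\[
\frac{4W}q(W-pqa)-\frac34v\ge W\Big(\frac{4W(3-4p)}{3q}-\frac34\Big)\ge0.
\]
The last step uses $W\ge2pq^3$ and $32pq^2(3-4p)\ge9$. The latter holds at $p=1/5$ and $p=1/4$, hence in between by log-concavity. This contradicts \eqref{top2}, as $1-\Gamma<3/4$.

If $p\ge1/4$, then $4W/q\ge\max\{4p,8pq^2\}\ge9/8$. Also $W-pqa\ge v/(1+a)$, since $W\ge pq$. So \eqref{top2} gives $(1+a)(1-\Gamma)\ge9/8$. However,
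\[
(1+a)(1-\Gamma)\le(1+a)\big(0.74225-\tfrac3{16}a^2\big)\le(1+a)(0.881-0.3225a)<1.123.\qed
\]

\subsection{Proof of Theorem \ref{dual} for $p<1/5$}\label{s5}

We may assume $\gamma\ge0$. The function $x\mapsto rxq^{2x}$ is unimodal and has equal values at $x_0=q^2/(1-q^2)$ and $x_0+1$. So $W_*\ge rx_0q^{2x_0}$. With $\tau=-\log q\le1.116p$, this gives
\[
W\ge\frac{e^{-\tau\coth\tau}}{2-p}\ge\frac{1-\tau^2/3}{e(2-p)}\ge\frac{1+0.463p}{2e}\ge w:=0.1839+0.085p.
\]
Let $\lambda=0.15$ if $p\le1/8$, and $\lambda=0$ otherwise. Put $\tilde g_j=g_j+\lambda\sigma_j\ell_j-\frac38\lambda^2$.

\begin{lem}\label{num}
The following hold.
\begin{enumerate}
\item If $-1/2\le a_j\le1/6$, then $g_j\ge0.075$. If $a_j>1/2$, then $g_j\ge-0.03$.
\item If $a_j\le1/2$, then $\tilde g_j>0$.
\item If some $a_i$ lies in $[1/6,1/2]$, then $\tilde g_j>0$ also when $a_j>1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
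Write $y=|a_j|$.

\emph{Negative coefficients.} Lemma \ref{one}(2) gives $y\le1/(2q)$ and $L_j\ge(1-3p)y$. With $k=0.8$,
\[
g_j\ge0.0886+0.503p+y^2(0.2-4.72p+7.72p^2).
\]
The right side is affine in $y^2$. For all $p\ge0$ it exceeds $0.079$ at $y^2=0$ and $y^2=1/4$, and it exceeds $0.013$ at $y^2=0.4$. This proves (1), and also (2) when $p>1/8$.

Let $p\le1/8$, so that $y\le4/7$. Since $W\le1/4$, we have $\ell_j\le dy-4(1-3p)y\omega_j$. Take $k=0.7$. The total coefficient of $\omega_j$ is negative, so we may replace $\omega_j$ by $y^2/4$. Using $8p^2\ge2p-1/8$, we get
\[
\tilde g_j\ge0.0618+0.49p+(0.175-3.02p)y^2-0.15(1-2p)y+0.15(1-3p)y^3.
\]
This is affine in $p$. At $p=0$ it is positive, since the quadratic part has negative discriminant. At $p=1/8$ it decreases in $y$ and exceeds $0.01$ at $y=4/7$.

\emph{Positive coefficients: preliminary bounds.} If $y\le1/6$, the choice $k=1$ gives $g_j\ge6W-1-y^2\ge0.075$.

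For $p\le1/8$ we have
\begin{equation}\label{ell}
\ell_j\ge d(y-2.1y^3),\qquad\ell_j\ge-\frac{p^2}{4q}.
\end{equation}
The first bound follows from $x(1-x)(x+1-3p)\le2.1\,dw$ for $0\le x\le1$. By concavity in $p$ it is enough to check this at $p=0$ and $p=1/8$, where the left side is at most $0.385$ and $0.295$. The second bound follows from $(y-U)(U+(1-3p)y)\le(1-3p/2)^2y^2$ and $yu_j\le W/q$.

Next, $(p^2+q^2)^2\ge1-4p+6.4p^2\ge0.84-2p$. Under the hypothesis of (3), Lemma \ref{one}(4) therefore gives, for $y>1/2$,
\begin{equation}\label{D}
4V_j\ge D:=(0.84-2p)\min\Big\{\frac16\Big(y-\frac16\Big),\ \frac12\Big(y-\frac12\Big)\Big\}.
\end{equation}
For $y\le1/2$ put $D=0$. Finally, let $y_1=0.67$ if $p\le1/8$, and $y_1=0.71$ otherwise.

\emph{The range $0<y\le y_1$.} Let $A=\max\{y,0.6\}$, $0\le b\le0.35$ and $0.55\le k\le0.8$. Use $L_j^2\ge2bL_j-b^2$ and Lemma \ref{one}(1). The resulting lower bound for $g_j$ increases with $W$, so $g_j\ge F+4kV_j$, where
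\[
F=2b\Big(1-A+qy-\frac{2w/q-py^2}A\Big)-b^2+(4+4k-2k^2)w-(k-2k^2pq)y^2-1.
\]
By \eqref{ell} and \eqref{D}, in the situations of (2) and (3) we have
\[
\tilde g_j\ge G:=F+kD+\lambda d(y-2.1y^3)-\tfrac38\lambda^2.
\]
On each rectangle $[y_-,y_+]\times[p_-,p_+]$ of the table below, $F$ and $G$ are concave in $y$ and concave in $p$. Their minima are therefore attained at corners. The table gives a choice of $(b,k)$ for each function, and the values at
\[
(y_-,p_-),\quad(y_+,p_-),\quad(y_-,p_+),\quad(y_+,p_+),
\]
multiplied by $1000$ and rounded down. We use $\lambda=0.15$ in the first four rows and $\lambda=0$ in the last three.
\[
\begin{array}{cc|cc|cc}
p&y&(b,k)&1000\,G&(b,k)&1000\,F\\ \hline
{[0,\frac18]}&[0,.35]&(0,.8)&80,21,143,91&&\\
&[.35,.5]&(.25,.7)&21,3,13,13&&\\
&[.5,.6]&(.28,.65)&5,3,3,12&(.3,.6)&-24,-30,-27,-18\\
&[.6,.67]&(.34,.6)&14,5,3,9&(.35,.55)&-21,-25,-28,-16\\ \hline
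{[\frac18,\frac15]}&[0,.5]&(.1,.8)&73,6,91,39&&\\
&[.5,.6]&(.2,.75)&5,2,16,16&(.2,.75)&5,-20,16,0\\
&[.6,.71]&(.28,.7)&5,1,1,8&(.3,.6)&-18,-24,-26,-18
\end{array}
\]
This proves the lemma for $y\le y_1$.

\emph{The range $y>y_1$.} Here $\vartheta:=w/(qy)\le y/2$. By Lemma \ref{one}(1),
\[
L_j\ge1-\frac{2W}{qy},\qquad\omega_j\le\vartheta^2+(y-2\vartheta)u_j-V_j\le\vartheta^2+(y-2\vartheta)\frac W{qy}-V_j.
\]
Use $L_j^2\ge2bL_j-b^2$ with $b=1-2\vartheta$, and choose $k=\vartheta^2/w$. The resulting lower bound for $g_j$ is affine in $W$, with slope
\[
4-\frac{4\vartheta(1-2\vartheta)}w-4kr+6k^2\ge4-\frac1{2w}-\frac23r^2>0.
\]
Setting $W=w$ and using $2k^2\ge2.2k-0.605$, we obtain
\[
g_j\ge4w-4\vartheta+\Big(4-2r+\frac{4V_j}w\Big)\vartheta^2+2k^2w\ge3.395\,w-\frac4{6.2-2r+4V_j/w}.
\]
With $V_j$ replaced by $0$, the right side is concave in $p$ and exceeds $-0.021$ at $p=0$ and $p=1/5$. This proves (1).

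In (3), \eqref{D} gives $4V_j/w\ge0.43(0.84-2p)$. With this value the right side is again concave in $p$. It exceeds $0.014$, $0.011$, $0.002$ at $p=0$, $1/8$, $1/5$ respectively. For $p\le1/8$, \eqref{ell} gives $\tilde g_j\ge g_j-0.01$. So $\tilde g_j>0$ in both ranges of $p$.
\end{proof}

Now let $S=\{j:a_j>1/2\}$ and $v=W-\E Y^2$. By \eqref{B2} and Lemma \ref{num}(2),(3), the set $S$ is nonempty and no coefficient lies in $[1/6,1/2]$. By Lemma \ref{one}(3), all coefficients outside $S$ lie in $(-1/2,1/6)$. So \eqref{B2} with $\lambda=0$, together with Lemma \ref{num}(1), gives $0.075v\le0.03(W-v)$. That is,
\[
v\le2W/7.
\]
Lemma \ref{few} gives $\rho<1/2$. By \eqref{mbound}, $m<\rho\alpha\le\rho/(1+\rho)<1/3$. Therefore $1_{\{Y>0\}}=\OR_S$ and $\E|Y|=2\alpha m$. Since $f\ne\OR_S$, we have $v>0$.

\begin{lem}\label{half}
We have $\Gamma_j(v)>1/2$ for every $j\notin S$.
\end{lem}

\begin{proof}
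If $0<a_j<1/6$, then
\[
\Gamma_j(v)\ge\frac{4(W-1/144)^2}{9W/7}\ge\frac{28}9\Big(W-\frac1{72}\Big)>\frac12.
\]
Let $a_j=-y<0$, and let $a$ be the largest coefficient. Since $5W/7\le\E Y^2\le\rho q^2a^2$, we have $qa\ge\sqrt{10w/7}\ge0.5125+0.115p$. Parts (2) and (3) of Lemma \ref{one} now give
\[
\gamma\ge0.025+0.23p,\qquad y\le1-a\le0.4875-0.625p.
\]
With $k=5/4$ we obtain
\[
\Gamma_j(v)\ge\big(0.025+0.23p+(1-3p)y\big)^2+0.55+0.254p-(1.25-3.125pq)y^2.
\]
The right side is concave in $y$. At $y=0$ it exceeds $0.55$. At $y=0.4875-0.625p$ it is at least
\[
0.515-0.146p+2.23p^2-3.85p^3\ge0.515-0.15p+1.4p^2>0.51.\qedhere
\]
\end{proof}

By \eqref{B1} and Lemma \ref{half}, $\E(h^2-Y^2)<v/2$. Jensen's inequality gives $h\ge|Y|$, and hence
\[
h-2(h^2-Y^2)\le|Y|+2\big(\tfrac14-|Y|\big)_+^2.
\]
Taking expectations, and using $\E h=2W$ and \eqref{square}, we get
\begin{equation}\label{last}
W<W_N-pq\sum_{j\in S}(a_*-a_j)^2+2\,\E\big(\tfrac14-|Y|\big)_+^2.
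\end{equation}

Suppose $m\ge1/4$. Only points with $K=1$ contribute to the last term. The $j$-th such point contributes $2pa_*(m+1/4-a_j)_+^2$. Since $m\le qa_*/2$ and $1/4\le a_j/2$,
\[
m+1/4-a_j\le q(a_*-a_j)/2.
\]
So its contribution is at most $pq(a_*-a_j)^2$, and \eqref{last} gives $W<W_N$.

Suppose $m<1/4$. Then only $O$ contributes, and \eqref{last} gives
\[
W<W_N-\frac{(\rho\alpha-m)^2}\rho+2\alpha\Big(\frac14-m\Big)^2.
\]
If $\rho\alpha\ge1/4$, the right side is at most $W_N$, because $2\alpha\le1/\rho$. If $\rho\alpha<1/4$, maximizing over $m$ gives
\[
W<\frac1{8(1/\alpha-2\rho)}.
\]
We claim that $1/\alpha-2\rho\ge0.68$. For $N=1$ this quantity is $1-r>3/4$. For $N\ge2$ and $\rho\le0.35$ it is at least $(1+\rho/2)^2-2\rho=(1-\rho/2)^2>0.68$. For $\rho>0.35$ it exceeds $2\rho$, since $\rho\alpha<1/4$. Hence $W<1/5.44<w$.

Every case is contradictory, and Theorem \ref{dual} is proved.\qed

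\subsection{Proof of Corollary \ref{large}}

Put $k=N(p)-M$, and let $f'$ be the maximum of $f$ and $k$ new variables. By Theorem \ref{dual},
\[
q^{2k}\big(W(f)+kr\,\Prob(f=0)^2\big)=W(f')\le W_{M+k}=q^{2k}\big(W_M+kr\,q^{2M}\big).
\]
So $W(f)\le W_M$. If $M<N(p)$, equality forces $\Prob(f=0)=q^M$.\qed

\subsection{Proof of Theorem \ref{main}}

Let $X=\sum_ja_j\xi_j$ with $\sum_ja_j^2=1$, and let $f=1_{\{X>0\}}$. Then
\[
\E|X|=2\,\E Xf\le2\sqrt{W(f)},
\]
with equality only if $(a_j)$ is proportional to $(\E\partial_jf)$. For $n\ge N(p)$, Theorem \ref{dual} gives the inequality and the necessity of the equality condition.

Let $n<N(p)$. One of $f$ and $1-f$ vanishes at the origin, which has probability $q^n$. Corollary \ref{large} with $M=n$ gives $W(f)\le W_n$. In the case of equality that function vanishes only at the origin, so it is the OR of all $n$ variables, and all $a_j$ are equal.

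Conversely, if $M\le N(p)$, then $Mp<1$, and so
\[
\E|B_1+\dots+B_M-Mp|=2Mpq^M.
\]
Thus $M$ equal coefficients give $\E|X|=2\sqrt{W_M}$.\qed

\subsection{Proof of Corollary \ref{poinc}}

We have $N(p)=N$ exactly when $(N-1)/N\le q^2<N/(N+1)$. On this interval $R(p)/\sqrt{pq}=2\sqrt N\,q^{N-1}$, by Theorem \ref{main}. Integrating over $1/2\le q<1$ gives the stated series.\qed

\end{document}
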